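# Upper bounds for average matching accuracy: independent weights are extremal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Form a nonnegative matrix by evaluating any function on all pairs from two independent iid samples. We prove that the expected largest product along a matching is at most its value for a matrix of independent entries with the same marginal law. This gives the sharp bound, in terms of the law of the likelihood ratio, on the Bayes probability of matching all of $r$ responses to their sources among $k$ random stimuli. For $r=k\to\infty$ we obtain a variational formula for the best accuracy at mutual information $\log k+s$. The comparison also shows that the mean-field assignment problem is a lower bound for the expected cost of random Euclidean bipartite matching, at every size and in every dimension.

## 1 Introduction

Let a stimulus $X$ and a response $Y$ have joint density $p(x,y)$, with marginals $p(x)$ and $p(y)$ and likelihood ratio

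$$L(x,y)=\frac{p(x,y)}{p(x)p(y)}.$$

Write $G_p$ for the law of $L(X,Y)$ when $X$ and $Y$ are drawn *independently* from their marginals. This law has mean one, and it determines the mutual information:

$$\mathrm I[p]=I[G_p],\qquad I[G]=\int z\log z\,dG(z).$$

Fix $1\le r\le k$. Draw $X_1,\dots,X_k$ iid from $p(x)$ and a uniformly random injection $Z:\{1,\dots,r\}\to\{1,\dots,k\}$. Given these, draw independent responses $Y_j\sim p(y|X_{Z(j)})$. The *average matching accuracy* is the Bayes probability of tracing every response to its stimulus:

$$\mathrm{AMA}_{k,r}[p]=\sup_f\Pr[f(X_1,\dots,X_k,Y_1,\dots,Y_r)=Z].$$

The *equivocation* $\mathrm H_{k,r}[p]$ is the conditional entropy of $Z$ given the stimuli and responses.

The case $r=1$ is the average Bayes accuracy of [Zheng and Benjamini 2016]. The case $k=r=2$ is the leave-two-out matching test of brain decoding [Mitchell et al. 2008], and $r=k$ is database alignment. Both quantities are functionals of a random matrix. Put $(k)_r=k!/(k-r)!$.

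**Theorem 1.1** *Let $L_{ij}=L(X_i,Y_j)$, where all $X_i\sim p(x)$ and $Y_j\sim p(y)$ are independent. For an injection $\pi$ put $L^\pi=\prod_jL_{\pi(j)j}$, and let $R=\sum_\pi L^\pi/(k)_r$. Then*

$$\mathrm{AMA}_{k,r}[p]=\frac{1}{(k)_r}\mathbf E\max_\pi L^\pi, \tag{1}$$

*and, if $\mathrm I[p]<\infty$,*

$$\mathrm H_{k,r}[p]=\log (k)_r-r\,I[G_p]+\mathbf E[R\log R]. \tag{2}$$

**Proof.** Given $Z=\pi$, the data have density $L^\pi$ with respect to the independent law. A rule $f$ therefore succeeds with probability $\mathbf E L^{f}/(k)_r$, and pointwise maximization gives (1).

The posterior probability of $\pi$ is $L^\pi/((k)_rR)$. Under the true law, $\log L^Z$ has mean $r\,\mathrm I[p]$ and $\log R$ has mean $\mathbf E[R\log R]$. This gives (2). □

For $r=1$ the entries $L_{i1}$ are iid given $Y_1$. Zheng and Benjamini use this to reduce their problem to an optimization over laws on the half-line, and so obtain a sharp bound in terms of mutual information. For $r\ge2$ the $kr$ entries are functions of only $k+r$ points, and their dependence reflects the whole geometry of $p$.

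A standard simplification is to pretend that the entries are independent.

- In inference this gives the *planted matching* model [Chertkov et al. 2010; Moharrami, Moore and Xu 2021; Ding, Wu, Xu and Yang 2021]. Dependent models have been analyzed separately, mostly asymptotically and within particular families [Cullina, Mittal and Kiyavash 2018; Kunisky and Niles-Weed 2022].
- In optimization it gives the *mean-field* or *random-link* model [Mézard and Parisi 1985; Aldous 2001; Wästlund 2012]. Its relation to Euclidean matching has been studied by simulation and by formal expansions [Houdayer, Boutet de Monvel and Martin 1998; Lucibello, Parisi and Sicuro 2017].

We show that for bipartite matching the error of this simplification has a fixed sign. Making the entries independent can only raise the accuracy (1), lower the equivocation (2), and lower the expected cost of an optimal assignment. These inequalities hold at every finite size and need only integrability. To our knowledge they are new.

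## 2 Problem formulation

Let $\mathcal P$ be the set of joint densities on Euclidean spaces of arbitrary finite dimension. We want to know how well one can match with at most $\iota$ nats per pair:

$$C_{k,r}(\iota)=\sup\{\mathrm{AMA}_{k,r}[p]:p\in\mathcal P,\ \mathrm I[p]\le\iota\}.$$

An accuracy above $C_{k,r}(\iota)$ then implies $\mathrm I[p]>\iota$. We will answer the finer question in which the entire law $G_p$ is prescribed.

For a law $G$ on $[0,\infty)$ with mean one, let $\Psi_{k,r}[G]$ and $\mathrm H^*_{k,r}[G]$ be the right sides of (1) and (2) when $G_p$ is replaced by $G$ and the $L_{ij}$ by iid draws from $G$. These are the accuracy and equivocation of the planted matching model.

The comparison does not depend on the entries being likelihood ratios. A *sampled array* is a $k\times r$ matrix of the form

$$A_{ij}=a(X_i,Y_j,U_{ij}),$$

where $a$ is measurable and $(X_i)$, $(Y_j)$, $(U_{ij})$ are three mutually independent iid families. Its *independent version* $A^*$ is a $k\times r$ matrix of iid copies of $A_{11}$.

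### 2.1 Notation

An $m$-matching is a set of $m$ cells in distinct rows and distinct columns. With $M$ ranging over the $m$-matchings, put

$$\mathrm{per}_m(A)=\sum_M\prod_{(i,j)\in M}A_{ij},\qquad \mathrm{top}_m(A)=\max_M\prod_{(i,j)\in M}A_{ij},$$

and set $\mathrm{per}_0=1$. The entries of a sampled array along any one matching are iid.

For $z>0$ let

$$\varphi_\alpha(z)=\frac{z^\alpha}{\alpha(\alpha-1)}\quad(\alpha\ne0,1),\qquad \varphi_0(z)=-\log z,\qquad \varphi_1(z)=z\log z.$$

Thus $\varphi_\alpha''(z)=z^{\alpha-2}$ for every real $\alpha$. We set $\varphi_1(0)=0$.

## 3 Theory

Our main result is the following.

**Theorem 3.1** *(Comparison.) Let $A$ be a nonnegative $k\times r$ sampled array, and let $1\le m\le\min(k,r)$.*

*(a) If $\mathbf EA_{11}<\infty$, then*

$$\mathbf E\,\mathrm{top}_m(A)\le\mathbf E\,\mathrm{top}_m(A^*).$$

*(b) If the entries lie in a compact subset of $(0,\infty)$, then for every real $\alpha\le2$,*

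$$\mathbf E\,\varphi_\alpha(\mathrm{per}_m A)\ge\mathbf E\,\varphi_\alpha(\mathrm{per}_m A^*).$$

*For $\alpha=1$ it suffices that $\mathbf E\,\varphi_1(A_{11})<\infty$, with zero entries allowed.*

It yields sharp bounds for matching.

**Theorem 3.2** *Let $1\le r\le k$, and let $G$ be a law on $[0,\infty)$ with mean one. Then*

$$\sup_{p\in\mathcal P:\,G_p=G}\mathrm{AMA}_{k,r}[p]=\Psi_{k,r}[G],$$

*and if $I[G]<\infty$,*

$$\inf_{p\in\mathcal P:\,G_p=G}\mathrm H_{k,r}[p]=\mathrm H^*_{k,r}[G].$$

*Consequently*

$$C_{k,r}(\iota)=\sup\Big\{\Psi_{k,r}[G]:\int z\,dG=1,\ I[G]\le\iota\Big\}. \tag{3}$$

*Moreover, for $0<\rho\le1$, the supremum of $\mathrm{AMA}_{k,r}$ over densities with $L\le1/\rho$ equals*

$$\frac{\Pr[\mathbb G(k,r,\rho)\text{ has a matching of size }r]}{\rho^r\,(k)_r}, \tag{4}$$

*where $\mathbb G(k,r,\rho)$ is the bipartite Erdős–Rényi graph with edge probability $\rho$.*

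For large complete matchings we evaluate the limit of (3). Given a law $P$ on $\mathbb R$, let $S_l$ and $S_l'$ be independent sums of $l$ iid draws from $P$, and define

$$h_l[P]=\tfrac12\mathbf E\,e^{-\max(S_l,S_l')},\qquad \Lambda[P]=\sum_{l\ge2}\frac{h_l[P]}{l}.$$

Let $\Lambda_*(s)$ be the infimum of $\Lambda[P]$ over integrable laws $P$ with mean at most $s$.

**Theorem 3.3** *For every fixed real $s$,*

$$\lim_{k\to\infty}C_{k,k}(\log k+s)=e^{-\Lambda_*(s)}.$$

*The limit is zero for $s\le0$. For $s>0$, with $c=e^{-s}$,*

$$\big((1-c)e^c\big)^{1/2}\le e^{-\Lambda_*(s)}\le\big((1-c)e^c\big)^{1/e}.$$

Fano's inequality gives the bound $(k\iota+\log2)/\log k!$, which tends to one for every $s$. The true threshold $\log k$ lies one nat above the entropy per item of the hidden permutation. It agrees with the Bhattacharyya threshold that [Ding, Wu, Xu and Yang 2021] prove for almost perfect recovery with independent weights under fixed scalings. Here the joint density is arbitrary and may vary with $k$.

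We first reduce to independent entries, and then optimize over their law.

### 3.1 Reduction

We use two classical facts.

- **Alexandrov's inequality** (see [van Lint 1981]). Fix nonnegative vectors $v_3,\dots,v_N\in\mathbb R^N$, and let $b(u,w)$ be the permanent of the matrix with columns $u,w,v_3,\dots,v_N$. Then $b(u,w)^2\ge b(u,u)\,b(w,w)$ for all nonnegative $u$ and all real $w$.
- **Schoenberg's theorem** [Berg, Christensen and Ressel 1984, Theorem 3.2.2]. Let $\psi$ be a symmetric kernel on a finite set such that $\sum\lambda_c\lambda_{c'}\psi(c,c')\le0$ whenever $\sum\lambda_c=0$. Then $e^{-\theta\psi}$ is positive semidefinite for every $\theta>0$.

Given the row variables $X_i$, the columns of a sampled array are iid. We would like to apply Jensen's inequality to their common law. Related ideas occur in [Dughmi, Roughgarden and Yan 2011], where expected matroid rank is shown to be concave in the sampling intensities, and in the interpolation method of [Salez 2016]. Making edges independent in stages goes back to [McDiarmid 1981].

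The key observation here is that changing a single $X_i$ leaves the joint law of the other coordinates of a column unchanged. So convexity is needed only in special directions, and in those directions Alexandrov's inequality supplies it.

Fix a finite set $\mathcal S\subset(0,\infty)$. Call $\mu:\mathcal S^k\to\mathbb R$ *balanced in row $i$* if its sum over the $i$th coordinate is zero for every value of the other coordinates. For a kernel $K$ on $\mathcal S^k$ write

$$\langle K\rangle_\mu=\sum_{c,c'}\mu(c)\mu(c')K(c,c').$$

If $\mu$ is balanced in row $i$, this vanishes whenever $K$ is free of $c_i$ or free of $c_i'$.

**Lemma 3.4** *(Two columns.) Let $r\ge2$ and $1\le m\le\min(k,r)$. Fix columns $c^{(3)},\dots,c^{(r)}\in\mathcal S^k$, and put*

$$B(c,c')=\mathrm{per}_m(c,c',c^{(3)},\dots,c^{(r)}).$$

*If $\mu$ is balanced in some row $i$, then $\langle\varphi_\alpha(B)\rangle_\mu\ge0$ for every $\alpha\le2$.*

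**Proof.** *Step 1: a bilinear form.* Add $r-m$ rows and $k-m$ columns to the matrix. Put zeros where a new row meets a new column, and ones in all other new cells. The result is square of order $N=k+r-m$, and its permanent is $(k-m)!\,(r-m)!\,B(c,c')$.

Hence $B(c,c')=b(\hat c,\hat c')$, where $\hat c$ is $c$ followed by $r-m$ ones, and $b$ is a symmetric bilinear form with nonnegative coefficients that satisfies Alexandrov's inequality.

Let $v$ be the $i$th unit vector of $\mathbb R^N$. A matching cannot use row $i$ twice, so $b(v,v)=0$. Define

$$t(c)=b(v,\hat c).$$

This is $\mathrm{per}_{m-1}$ of the matrix $(c,c^{(3)},\dots,c^{(r)})$ with row $i$ deleted. So $t(c)$ is positive and free of $c_i$. By bilinearity,

$$B(c,c')=c_i\,t(c')+c_i'\,t(c)+B_0(c,c'), \tag{5}$$

where $B_0$ is free of both $c_i$ and $c_i'$.

*Step 2: negativity.* We claim that $b(v,w)=0$ implies $b(w,w)\le0$. Fix any $c$, and take $u=v+\eta\hat c$ with $\eta>0$. Then $b(u,u)\ge2\eta t(c)$ and $b(u,w)=\eta b(\hat c,w)$. If $b(w,w)>0$, Alexandrov's inequality gives

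$$\eta^2b(\hat c,w)^2\ge2\eta\,t(c)\,b(w,w),$$

which fails for small $\eta$. This proves the claim.

Now define

$$\psi(c,c')=\frac{B(c,c')}{t(c)t(c')}>0.$$

If $\sum\lambda_c=0$, the vector $w=\sum\lambda_c\hat c/t(c)$ satisfies $b(v,w)=0$. Therefore

$$\sum\lambda_c\lambda_{c'}\psi(c,c')=b(w,w)\le0.$$

By Schoenberg's theorem, $e^{-\theta\psi}$ is positive semidefinite for every $\theta>0$.

*Step 3: powers.* Suppose $\alpha<2$ and $\alpha\ne0,1$. Put $\tilde\mu(c)=t(c)^\alpha\mu(c)$. Homogeneity gives

$$\langle\varphi_\alpha(B)\rangle_\mu=\langle\varphi_\alpha(\psi)\rangle_{\tilde\mu}.$$

Since $t$ is free of $c_i$, the function $\tilde\mu$ is still balanced in row $i$. By (5), then, $\langle1\rangle_{\tilde\mu}=\langle\psi\rangle_{\tilde\mu}=0$.

For $z>0$ we have

$$\varphi_\alpha(z)-\varphi_\alpha(1)-\varphi_\alpha'(1)(z-1)=\frac1{\Gamma(2-\alpha)}\int_0^\infty\frac{e^{-\theta z}-e^{-\theta}+\theta e^{-\theta}(z-1)}{\theta^{1+\alpha}}\,d\theta.$$

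Indeed, both sides and their first derivatives vanish at $z=1$, and both have second derivative $z^{\alpha-2}$. Substitute $z=\psi(c,c')$ and sum against $\tilde\mu(c)\tilde\mu(c')$. The affine terms drop out, leaving

$$\langle\varphi_\alpha(\psi)\rangle_{\tilde\mu}=\frac1{\Gamma(2-\alpha)}\int_0^\infty\langle e^{-\theta\psi}\rangle_{\tilde\mu}\,\theta^{-1-\alpha}\,d\theta\ge0.$$

Finally, (5) also gives $\langle1\rangle_\mu=\langle B\rangle_\mu=0$. So $\langle\varphi_\alpha(B)\rangle_\mu$ is unchanged if we subtract from $\varphi_\alpha$ its tangent line at $1$. The resulting function is continuous in $\alpha$, and the cases $\alpha=0,1,2$ follow by taking limits. □

**Lemma 3.5** *(Resampling.) Theorem 3.1(b) holds for sampled arrays with entries in $\mathcal S$.*

**Proof.** For a probability vector $\nu$ on $\mathcal S^k$, let $F(\nu)$ be the expectation of $\varphi_\alpha(\mathrm{per}_m)$ for a matrix with $r$ iid columns of law $\nu$.

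Fix a row $i$, and consider the convex set of all $\nu$ with a prescribed marginal on the coordinates other than $i$. We claim that $F$ is convex on this set. For $r=1$ it is linear. For $r\ge2$, the difference $\mu$ of two members of the set is balanced in row $i$. Symmetry in the columns and Lemma 3.4 give

$$\frac{d^2}{d\eta^2}F(\nu+\eta\mu)\Big|_{\eta=0}=r(r-1)\,\mathbf E\,\langle\varphi_\alpha(B)\rangle_\mu\ge0,$$

where the expectation is over $c^{(3)},\dots,c^{(r)}$ iid from $\nu$. This proves the claim.

Take fresh independent copies $X_{ij}$ of $X_1$, and for $0\le n\le k$ define

$$A^{(n)}_{ij}=\begin{cases}a(X_{ij},Y_j,U_{ij})&\text{for }i\le n,\\ a(X_i,Y_j,U_{ij})&\text{for }i>n.\end{cases}$$

Given $X_{n+1},\dots,X_k$, the columns of $A^{(n)}$ are iid. Call their conditional law $\nu_n$. For $n\ge1$,

$$\nu_n=\mathbf E[\nu_{n-1}\mid X_{n+1},\dots,X_k],$$

and the marginal of $\nu_{n-1}$ on the coordinates other than $n$ does not depend on $X_n$. Jensen's inequality over $X_n$ therefore gives $\mathbf EF(\nu_{n-1})\ge\mathbf EF(\nu_n)$. After $k$ steps,

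$$\mathbf E\,\varphi_\alpha(\mathrm{per}_mA)\ge\mathbf E\,\varphi_\alpha(\mathrm{per}_mA^{(k)}).$$

The transpose of $A^{(k)}$ is again a sampled array. Its row variables are the $Y_j$, its column variables are constant, and its cell variables are $(X_{ij},U_{ij})$. Since $\mathrm{per}_m$ is invariant under transposition, we may apply the same argument to it. The result has entries $a(X_{ij},Y_{ij},U_{ij})$, which are iid. □

**Proof of Theorem 3.1.** First let the entries take finitely many positive values. Part (b) is then Lemma 3.5. For (a), apply that lemma to the array $(A_{ij}^\beta)$ with $\beta>1$ and $\alpha=1/\beta$. Since $\alpha(\alpha-1)<0$, it gives

$$\mathbf E\big[\mathrm{per}_m(A_{ij}^\beta)\big]^{1/\beta}\le\mathbf E\big[\mathrm{per}_m((A^*_{ij})^\beta)\big]^{1/\beta},$$

with the powers inside the expectations. Letting $\beta\to\infty$ gives (a).

In general, apply these results to the arrays $g_n(A_{ij})$, where

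$$g_n(z)=\min\{n,(\lfloor nz\rfloor+1)/n\}.$$

Each $g_n$ takes finitely many positive values, $g_n(z)\to z$, and $g_n(z)\le z+1$. For entries in a compact subset of $(0,\infty)$, bounded convergence gives (b).

For the remaining assertions put $D=\mathrm{per}_m(A_{ij}+1)$, a finite sum of products of independent variables. If $\mathbf EA_{11}<\infty$, then $D$ is integrable and dominates the approximations to $\mathrm{top}_m$. If $\mathbf E\varphi_1(A_{11})<\infty$, then $1+D\log D$ is integrable and dominates the approximations to $|\varphi_1(\mathrm{per}_m)|$. The same holds for $A^*$, so dominated convergence applies on both sides. □

**Proof of Theorem 3.2.** The matrix $(L_{ij})$ of Theorem 1.1 is a sampled array. Theorem 3.1 with $m=r$ gives $\mathrm{AMA}_{k,r}[p]\le\Psi_{k,r}[G_p]$. With $\alpha=1$ it gives $\mathrm H_{k,r}[p]\ge\mathrm H^*_{k,r}[G_p]$.

For sharpness we extend the circulant construction of [Zheng and Benjamini 2016] to many coordinates. Let $Q$ be the quantile function of $G$, and define

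$$p_n(x,y)=\frac1n\,Q\big((x_{\lceil y\rceil}+y)\bmod1\big),\qquad x\in[0,1]^n,\quad y\in(0,n].$$

Both marginals are uniform, and $G_{p_n}=G$. Condition on $Y_1,\dots,Y_r$. If the integers $\lceil Y_j\rceil$ are distinct, the $L_{ij}$ depend on different uniform coordinates, so they are iid from $G$.

The opposite event has probability at most $r^2/n$. Even on that event, the entries along each matching are conditionally iid from $G$. Hence the conditional mean of $\max_\pi L^\pi/(k)_r$ lies in $[0,1]$, and by convexity that of $R\log R$ lies in $[0,rI[G]]$. So (1) and (2) converge to their independent values as $n\to\infty$. This proves the first two identities, and (3) follows.

For (4), note that $\mathrm{top}_r$ is convex in each entry. If $G$ is supported on $[0,1/\rho]$, independently replace each entry $z$ by $1/\rho$ with probability $\rho z$ and by $0$ otherwise. This can only increase $\Psi_{k,r}$. The new entry law is $(1-\rho)\delta_0+\rho\,\delta_{1/\rho}$, for which $\Psi_{k,r}$ equals (4). □

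### 3.2 Optimization

It remains to analyze (3) for $r=k$. Given $G$ with mean one and $I[G]<\infty$, let its *profile* $P$ be the law of $\log(z/k)$ when $z$ has law $z\,dG(z)$. Then

$$\int w\,dP(w)=I[G]-\log k,\qquad\int e^{-w}\,dP(w)\le k. \tag{6}$$

Conversely, every integrable $P$ satisfying the inequality in (6) is the profile of some $G$, the unused mass being placed at zero.

In the *planted model*, the entries of a $k\times k$ matrix $A$ are independent, with law $z\,dG(z)$ on the diagonal and $G$ elsewhere. Put $W_{ij}=\log(A_{ij}/k)$. A diagonal $W_{ii}$ has law $P$. An off-diagonal $W_{ij}$ has law $k^{-1}e^{-w}dP(w)$ on $\mathbb R$, with its remaining mass at $-\infty$.

To break ties, attach independent uniform variables $V_{ij}$ to the cells. Rank permutations first by $A^\pi=\prod_jA_{\pi(j)j}$ and then by $\sum_jV_{\pi(j)j}$. Call a cycle of length $l\ge2$ *improving* if it ranks above the identity.

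We need four lemmas.

**Lemma 3.6** *$\Psi_{k,k}[G]$ is the probability that no cycle is improving in the planted model. A given cycle of length $l$ is improving with probability $k^{-l}h_l[P]$.*

**Lemma 3.7** *If $\Psi_{k,k}[G]\ge\varepsilon>0$, then*

$$P((-\infty,-t])\le K_\varepsilon e^{-t/2}\qquad\text{for all real }t,$$

*where $K_\varepsilon$ depends only on $\varepsilon$.*

**Lemma 3.8** *Let $G_k$ have profile $P_k$ at size $k$, where $k\to\infty$ along any sequence.*

*(a) If $P_k\to P$ weakly, then $\limsup\Psi_{k,k}[G_k]\le e^{-\Lambda[P]}$.*

*(b) If $P_k=P$ for all large $k$, then $\liminf\Psi_{k,k}[G_k]\ge e^{-\Lambda[P]}$.*

**Lemma 3.9** *For every real $s$,*

$$\frac1e\sum_{l\ge2}\frac{e^{-ls}}l\le\Lambda_*(s)\le\frac12\sum_{l\ge2}\frac{e^{-ls}}l.$$

*Furthermore, $\Lambda_*$ is convex, and it is continuous on $(0,\infty)$.*

**Proof of Lemma 3.6.** For iid entries, the top-ranked permutation is almost surely unique. Symmetry under row permutations gives

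$$\Psi_{k,k}[G]=\frac1{k!}\sum_\pi\mathbf E[A^\pi;\ \pi\text{ ranks first}]=\mathbf E[A^{\mathrm{id}};\ \mathrm{id}\text{ ranks first}].$$

Weighting by $A^{\mathrm{id}}$ produces the planted model. The gains of a permutation over the identity, in $\sum W$ and in $\sum V$, are additive over its cycles. So the identity ranks first exactly when no cycle is improving.

A cycle of length $l$ replaces $l$ diagonal cells by $l$ off-diagonal cells. It is therefore improving with probability

$$k^{-l}\,\mathbf E\Big[e^{-S_l'}\big(1\{S_l'>S_l\}+\tfrac121\{S_l'=S_l\}\big)\Big]. \tag{7}$$

By the symmetry between $S_l$ and $S_l'$, this equals $k^{-l}h_l[P]$. □

**Proof of Lemma 3.7.** Let $\delta=P((-\infty,-t])$. We may assume $\delta^2\ge4e^{1-t}$, since otherwise the bound holds with constant $2\sqrt e$.

Let $J=\{i:W_{ii}\le-t\}$. Its size is binomial with mean $k\delta$, so Chernoff's bound gives

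$$\Pr[|J|<k\delta/2]\le e^{-k\delta/8}.$$

Condition on $J$, with $|J|=n\ge k\delta/2$. The $J\times J$ submatrix has density at most $(ke^{-t}/\delta)^n$ with respect to iid entries from $G$. Under that iid law, the identity ranks first with probability $1/n!$. So in the planted model it ranks first among the permutations of $J$ with probability at most

$$\frac{(ke^{-t}/\delta)^n}{n!}\le\Big(\frac{2e^{1-t}}{\delta^2}\Big)^n\le2^{-k\delta/2}.$$

It follows that $\varepsilon\le2e^{-k\delta/8}$, that is, $\delta\le8k^{-1}\log(2/\varepsilon)$. Markov's inequality and (6) also give $\delta\le ke^{-t}$. Multiplying the two bounds yields $\delta^2\le8\log(2/\varepsilon)\,e^{-t}$. □

**Proof of Lemma 3.8.** There are $(k)_l/l$ cycles of length $l$.

(a) Fix an integer $l_0\ge2$ and a number $T>0$ such that $-T$ is not an atom of $P$. Let $N$ count the improving cycles of length at most $l_0$ for which all the diagonal and off-diagonal weights involved are at least $-T$. The calculation (7), with this restriction, and weak convergence give

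$$\mathbf EN\to\Lambda_{l_0,T}:=\sum_{l=2}^{l_0}\frac1{2l}\,\mathbf E\big[e^{-\max(S_l,S_l')};\ \text{all }2l\text{ summands are}\ge-T\big].$$

We use the Chen–Stein bound $|\Pr[N=0]-e^{-\mathbf EN}|\le b_1+b_2$ of [Arratia, Goldstein and Gordon 1989, Theorem 1]. It holds for a sum of indicators, each of which is independent of the family of its non-neighbors. Here $b_1$ sums the products of probabilities over ordered pairs of neighbors, equal pairs included. The term $b_2$ sums the joint probabilities over ordered pairs of distinct neighbors.

Declare two cycles neighbors if their supports meet. There are $O(k^n)$ such pairs whose supports together cover $n$ indices, where $n\le2l_0-1$. The lengths of such a pair add up to at least $n+1$.

If the two cycles are distinct, they also use at least $n+1$ distinct off-diagonal cells. Otherwise each covered index would have only one successor, and following successors from a common index would show that the cycles coincide.

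An off-diagonal weight is at least $-T$ with probability at most $e^T/k$. Hence $b_1+b_2=O(1/k)$, and Lemma 3.6 gives $\limsup\Psi_{k,k}[G_k]\le e^{-\Lambda_{l_0,T}}$. Now let $l_0,T\to\infty$ and use monotone convergence.

(b) We may assume $\Lambda[P]<\infty$. The event that a given cycle is not improving is increasing in the diagonal variables $W_{ii},V_{ii}$ and decreasing in the off-diagonal ones. By Harris's inequality, events that are monotone in the same directions are positively correlated under a product measure. Thus, with $q_l=k^{-l}h_l[P]$,

$$\Psi_{k,k}[G_k]\ge\prod_{l=2}^k(1-q_l)^{(k)_l/l}.$$

We have $\sum_l q_l\,(k)_l/l\le\Lambda[P]$ and $\max_lq_l\le2\Lambda[P]/k^2\to0$. The claim follows from $-\log(1-q)\le q/(1-q)$. □

**Proof of Lemma 3.9.** The point mass at $s$ gives the upper bound. For the lower bound, let $Q_l$ be the quantile function of $S_l$. The maximum of two independent uniforms has density $2u$, so Jensen's inequality gives

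$$h_l[P]=\int_0^1u\,e^{-Q_l(u)}\,du\ge\exp\Big(\int_0^1\log u\,du-\mathbf ES_l\Big)\ge e^{-1-ls}.$$

For convexity, let $\kappa$ be the Cauchy law with characteristic function $e^{-|x|/2}$. We have

$$e^{-\max(u,w)}=e^{-(u+w)/2}\,e^{-|u-w|/2}.$$

So if the support of $P$ is bounded below,

$$h_l[P]=\frac12\int\Big|\int e^{(\mathrm i\tau-1/2)w}\,dP(w)\Big|^{2l}\,d\kappa(\tau),$$

which is convex in $P$.

For general $P$, let $P^T$ be its image under $w\mapsto\max(w,-T)$. This operation is linear in $P$, and $h_l[P^T]\uparrow h_l[P]$ as $T\to\infty$. Hence $\Lambda$ is convex in $P$, and $\Lambda_*$ is convex in $s$. Being finite on $(0,\infty)$, it is continuous there. □

**Proof of Theorem 3.3.** For the upper bound, suppose $\limsup_kC_{k,k}(\log k+s)=\gamma>0$. By (3), along a subsequence there are laws $G_k$ with $\Psi_{k,k}[G_k]\to\gamma$ whose profiles $P_k$ have mean at most $s$.

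By Lemma 3.7 the negative parts under $P_k$ are uniformly integrable. The bound on the means then bounds the first absolute moments, so a further subsequence converges weakly to a law $P$. Uniform integrability of the negative parts, together with Fatou's lemma for the positive parts, shows that $P$ is integrable with mean at most $s$. Lemma 3.8(a) gives

$$\gamma\le e^{-\Lambda[P]}\le e^{-\Lambda_*(s)}.$$

For $s\le0$, Lemma 3.9 gives $\Lambda_*(s)=\infty$, so the limit is zero.

For $s>0$, take $0<s'<s$ and an integrable $P$ with mean at most $s'$. For large $T$, the truncated law $P^T$ has mean at most $s$, and $\Lambda[P^T]\le\Lambda[P]$. It is a profile for every $k\ge e^T$. By (3) and Lemma 3.8(b),

$$\liminf_kC_{k,k}(\log k+s)\ge e^{-\Lambda[P]}.$$

Optimize over $P$ and let $s'\uparrow s$, using the continuity of $\Lambda_*$. The explicit bounds follow from Lemma 3.9 and the identity $\sum_{l\ge2}c^l/l=-\log((1-c)e^c)$. □

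## 4 Consequences

Theorem 3.1 also applies when no matching is planted.

**Corollary 4.1** *(Random graphs.) Let $w:[0,1]^2\to[0,1]$ be measurable with integral $\rho$. Draw independent uniforms $X_1,\dots,X_k,Y_1,\dots,Y_r$, and then join $i$ to $j$ independently with probability $w(X_i,Y_j)$. The size of a maximum matching in this bipartite graph is stochastically at most that in $\mathbb G(k,r,\rho)$. In particular, for $k=r$, the constant function maximizes the probability of a perfect matching.*

**Proof.** The biadjacency matrix is a sampled array, and $\mathrm{top}_m$ is the indicator that a matching of size $m$ exists. □

For a real matrix $A$, let $\mathrm{opt}_m(A)$ be the least sum of entries along an $m$-matching.

**Corollary 4.2** *(Random assignment.) Every real sampled array with $\mathbf E|A_{11}|<\infty$ satisfies*

$$\mathbf E\,\mathrm{opt}_m(A)\ge\mathbf E\,\mathrm{opt}_m(A^*),\qquad 1\le m\le\min(k,r).$$

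*In particular:*

*(a) If $k=r$ and $A_{11}$ is exponential with mean one, then $\mathbf E\,\mathrm{opt}_k(A)\ge\sum_{i=1}^ki^{-2}$.*

*(b) Let $X_i,Y_j$ be independent and uniform on $[0,1]^d$, let $U_{ij}$ be iid uniform on $[0,1]$, and let $\omega_d$ be the volume of the unit ball. For all $k,d\ge1$ and $q>0$,*

$$\mathbf E\min_\pi\sum_{j=1}^k\|X_{\pi(j)}-Y_j\|^q\ \ge\ \omega_d^{-q/d}\;\mathbf E\min_\pi\sum_{j=1}^kU_{\pi(j)j}^{q/d}.$$

**Proof.** For bounded entries, apply Theorem 3.1(a) to $(e^{-\theta A_{ij}})$. This gives

$$\mathbf Ee^{-\theta\,\mathrm{opt}_m(A)}\le\mathbf Ee^{-\theta\,\mathrm{opt}_m(A^*)}\qquad(\theta\ge0).$$

Equality holds at $\theta=0$, so comparing right derivatives there proves the claim. Integrable entries follow by truncation, because $\mathrm{opt}_m$ is 1-Lipschitz in the entrywise $\ell^1$ norm.

In (a), the sum equals $\mathbf E\,\mathrm{opt}_k(A^*)$ by Parisi's formula [Linusson and Wästlund 2004; Nair, Prabhakar and Sharma 2005]. In (b), $\Pr[\omega_d\|X_1-Y_1\|^d\le u]\le u$. So the entries of $A^*$ stochastically dominate $(U_{ij}/\omega_d)^{q/d}$, and $\mathrm{opt}_k$ is increasing. □

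The right side of (b) is the Mézard–Parisi model of pseudo-dimension $d/q$. The bipartite structure appears to be essential. For matching within a single point set, the numerical Euclidean costs for $q=1$ in dimensions two to six lie *below* the mean-field values [Lucibello, Parisi and Sicuro 2017, Table I].

Unlike Corollary 4.1, Corollary 4.2 cannot be strengthened to stochastic domination.

**Proposition 4.3** *There is a $2\times2$ sampled array with entries uniform on $[0,1]$ such that*

$$\Pr[\mathrm{opt}_2(A)\le1]>\tfrac34=\Pr[\mathrm{opt}_2(A^*)\le1].$$

**Proof.** Let $\sigma_x,\sigma_z$ be the real Pauli matrices, and put

$$\Gamma_1=\sigma_z\otimes\mathrm{Id},\qquad\Gamma_2=\sigma_x\otimes\sigma_z,\qquad\Gamma_3=\sigma_x\otimes\sigma_x.$$

These matrices are symmetric, square to the identity, and anticommute. Let $g_n(u)=\sqrt n\,(\cos2\pi nu+\sin2\pi nu)$ on $[0,1]$. Direct integration gives

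$$\iint_{u+u'\le1}g_n(u)\,g_{n'}(u')\,du\,du'=-\frac{1\{n=n'\}}{2\pi}.$$

Take $X_i,Y_j$ independent and uniform on $\{\pm1\}^4$. Given these, let the $A_{ij}$ be independent with densities

$$1+\eta\sum_{n=1}^3g_n(u)\,X_i^\top\Gamma_nY_j,$$

where $\eta>0$ is small enough to keep the densities positive. Each entry is marginally uniform, so each of the two matchings costs at most $1$ with probability $1/2$.

Expand the probability that both do in powers of $\eta$. A nonempty proper subset of the four cells meets some row or column exactly once, so its term has mean zero. What remains is

$$\frac14+\frac{\eta^4}{4\pi^2}\sum_{n,n'}\mathrm{tr}(\Gamma_n\Gamma_{n'}\Gamma_n\Gamma_{n'})=\frac14-\frac{3\eta^4}{\pi^2}.$$

Inclusion–exclusion completes the proof. □

Two questions remain open here. We have not solved (3) in closed form for finite $k$ and $r\ge2$. Our accuracy also requires all $r$ responses to be matched correctly, and we do not know whether independent weights maximize the expected fraction of correct matches.
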